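\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\sumH}{\sum_{t=1}^H}
\newcommand{\gtg}{{\hat g^\top \hat g}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{\mathbf{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Policy Gradient Variance Bound\\
for the Linear-Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, elementary proof of the bound of Preiss, Arnold, Wei and Kloft on the
variance of the REINFORCE estimator in linear-quadratic systems with Gaussian noise.
An inequality in a single Gaussian variable lets us replace the random cost by its mean,
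after which only second moments of the state are needed.
The argument gives an explicit constant and the tighter dependence on horizon and
stability that those authors conjectured.
\end{abstract}

\section{Introduction}
Policy gradient methods improve a reinforcement learning (RL) policy by following
gradient estimates computed from sampled trajectories.
The basic estimate, REINFORCE \citep{williams}, multiplies the score of a trajectory by
its total reward.
The two factors depend on the same noise.
When the reward is unbounded, this dependence is the main obstacle to bounding the
variance of their product.

\citet{preiss} bound this variance for the linear-quadratic regulator (LQR) in terms of
the system parameters.
They dominate the squared norm of the estimate by a polynomial of degree eight in $2H$
$\chi$-distributed variables, where $H$ is the horizon.
They then track the sum of its coefficients through the state, the score and the cost,
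and bound the expectation of each monomial.
A separate argument gives a lower bound for scalar systems.
The two bounds differ in their dependence on horizon and stability,
and the authors conjecture that the upper bound can be tightened.

Several other works study the same estimator.
\citet{zhao} bound its variance for Gaussian policies with bounded rewards,
where the return can be replaced by its supremum.
\citet{tu} analyze it on a restricted class of LQR systems to obtain asymptotic risk
bounds.
The closest recent work we know is that of \citet{han}, who treat dynamics without state
noise.
They view the estimate as a polynomial in Gaussian variables, as we do,
and expand its second moment exactly by Isserlis' theorem (their Theorem~6).
They also give upper bounds in terms of higher Gaussian moments (Theorem~8)
and in terms of fourth moments of the return and the policy Jacobian (Theorem~11).

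Our contribution is a proof of the upper bound of \citet{preiss} in which no moment of the
state beyond the second is estimated.
The cost is a sum of squares, and each square depends on only one direction of the noise.
This lets us replace the return by its \emph{mean}, at the price of an absolute constant,
and then proceed as if rewards were bounded.
The proof uses the Cauchy--Schwarz and triangle inequalities, independence,
and the rotation invariance of the Gaussian distribution.
It yields the conjectured tightening with no additional step.

\section{Problem setting}
We keep the model and notation of \citet{preiss}.
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm,
$\rho(\cdot)$ for the spectral radius,
and $\Sigma^{1/2}$ for the positive semidefinite square root.
For a real random variable $X$, let $\|X\|_{L^2} = \E[X^2]^{1/2}$.

\paragraph{LQR systems.}
Fix a horizon $H \geq 1$ and an initial state $s_1 \in \R^n$.
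(If $s_1$ is random, all expectations are conditional on it.)
The states $s_t \in \R^n$, actions $a_t \in \R^m$ and rewards $r_t$ satisfy
\begin{equation}
\label{eq:lqr}
s_{t+1} = A s_t + B a_t + \epsilon^s_t, \qquad
a_t = K s_t + \epsilon^a_t, \qquad
r_t = -(s_t^\top Q s_t + a_t^\top R a_t).
\end{equation}
The noise vectors $\epsilon^s_t \sim \Norm(0, \Sigma_s)$ and
$\epsilon^a_t \sim \Norm(0, \Sigma_a)$ are all independent,
and $Q, \Sigma_s \succeq 0$ and $R, \Sigma_a \succ 0$.

\paragraph{Policy gradient estimator.}
The single-trajectory REINFORCE estimate of the gradient with respect to $K$ is
\[
\hat g = -SC, \qquad \text{where} \qquad
S \triangleq \sumH \Sigma_a^{-1} \epsilon^a_t s_t^\top, \qquad
C \triangleq -\sumH r_t .
\]
We call $S$ the score and $C$ the cost.
The total variance $\sum_{i,j} \Var(\hat g_{ij})$ is at most the second moment
$\E[\tr(\gtg)]$, which is the quantity we bound.

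\paragraph{Stability parameters.}
Let $F = A + BK$. When $\rho(F) < 1$, set
\[
H' \triangleq \min\left\{H, \frac{1}{1 - \rho(F)}\right\}, \qquad
h' \triangleq \min\left\{H, \frac{1}{1 - \rho(F)^2}\right\},
\]
so that $1 \leq h' \leq H'$.
The transient constant $\mu$ of \citet{preiss} is a number satisfying
$\|F^j\| \leq \mu \rho(F)^j$ for $j \geq 0$.
Taking $j = 0$, and then summing a geometric series, shows that
\begin{equation}
\label{eq:mu}
\mu \geq 1 \qquad \text{and} \qquad \sum_{j=0}^{H-1} \|F^j\|^2 \leq \mu^2 h'.
\end{equation}
We allow $\mu$ to be any number satisfying \eqref{eq:mu}.
This includes theirs, and it also covers nontrivial Jordan blocks,
for which $\|F^j\| \leq \mu \rho(F)^j$ cannot hold for all $j$.
Indeed, whenever $\rho(F) < 1$ we may take $\mu^2 = \sum_{j \geq 0} \|F^j\|^2$,
which is finite and independent of $H$.

\section{Main result: Variance bounds from second moments}
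Define
\[
V \triangleq \sumH \E\|s_t\|^2, \qquad
\bar n \triangleq \max\{n, m\}, \qquad
\sigma \triangleq \|\Sigma_s^{1/2}\| + \|B \Sigma_a^{1/2}\|.
\]
Theorem~1 of \citet{preiss} states that $\E[\tr(\gtg)] \leq O(\bar n^4 C_1^2 C_2^2)$
when $\rho(F) < 1$, where
\begin{align*}
C_1 &= \mu^2 \|\Sigma_a^{-1/2}\| \left(\|s_1\| + \sigma H\right) H', \\
C_2 &= \|R\| \|\Sigma_a\| H
  + \mu^2 \left(\|Q\| + \|R\| \|K\|^2\right)\left(\|s_1\|^2 + \sigma^2 H\right) H'^2.
\end{align*}
We prove it in the following stronger form.

\begin{theorem}
\label{thm:upper}
For every system \eqref{eq:lqr}, stable or not,
\begin{equation}
\label{eq:factor}
\E\left[\tr(\gtg)\right] \leq 78 \, \tr(\Sigma_a^{-1}) \, V \, \E[C]^2 .
\end{equation}
If $\rho(A + BK) < 1$, then
\begin{equation}
\label{eq:main}
\E\left[\tr(\gtg)\right]
\leq 78 \, \bar n^4 c_1^2 c_2^2
\leq 78 \, \bar n^4 C_1^2 C_2^2,
\end{equation}
where
\begin{align*}
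c_1 &= \mu \|\Sigma_a^{-1/2}\| \bigl(\|s_1\| + \sigma \sqrt{H}\bigr) \sqrt{h'}, \\
c_2 &= \|R\| \|\Sigma_a\| H
  + \mu^2 \left(\|Q\| + \|R\| \|K\|^2\right)\left(\|s_1\|^2 + \sigma^2 H\right) h'.
\end{align*}
\end{theorem}
\noindent\emph{Proof Sketch.}
\begin{enumerate}
\item Split $C$ into squares of affine functions of the noise.
Replace each square by its mean, using an inequality in one Gaussian variable.
\item Evaluate $\E[\tr(S^\top S)]$, $\E[C]$ and $V$.
All cross terms vanish by independence.
\end{enumerate}
The complete proof is in Appendix~\ref{appendix:upper}.

The first step can be reversed, so \eqref{eq:factor} loses only a constant factor.
This fact is not needed for Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $\kappa > 0$ such that, for every system \eqref{eq:lqr},
\[
\E\left[\tr(\gtg)\right] \geq \kappa^2 \, \tr(\Sigma_a^{-1}) \, V \, \E[C]^2 .
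\]
If $m = n = 1$, $|F| < 1$ and $H \geq 2$, then
$\E[\hat g^2] \geq \Omega(c_1^2 c_2^2)$ with $\mu = 1$.
\end{theorem}
The proof is in Appendix~\ref{appendix:lower}.
For $0 \leq F < 1$, the scalar statement is Theorem~2 of \citet{preiss}.
We add the condition $H \geq 2$ because $\hat g = 0$ when $H = 1$ and $s_1 = 0$.
The first inequality in \eqref{eq:main} matches their lower bound in every parameter,
which confirms their conjecture.
For a fixed stable system, it reduces the growth of the upper bound from $H^4$ to $H^3$.

The factor $\bar n^4$ cannot be improved.
Take $m = n$, $A = B = K = 0$, $Q = R = \Sigma_s = \Sigma_a = I$, $s_1 = 0$, $H = 2$ and
$\mu = 1$.
Then $C_1 = 2$ and $C_2 = 4$, while $V = n$ and $\E[C] = 3n$,
so Theorem~\ref{thm:lower} gives $\E[\tr(\gtg)] \geq 9 \kappa^2 n^4$.

\section{Discussion}
We have shown that, up to absolute constants, the second moment of REINFORCE in an LQR
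system is the second moment of the score times the square of the expected cost.
Separating the two factors \emph{before} estimating either one removes the need for the
pathwise bounds, the dominating polynomial and the coefficient sums of the original proof.
It also preserves the cancellation between time steps.
That cancellation is lost if one applies the triangle inequality to the sum defining $S$,
whether pathwise or in an $L^p$ norm.

The tools are classical.
Up to its constant, Lemma~\ref{lem:mean} also follows from Gaussian hypercontractivity
(\citealp{nelson}; see \citealp[Chapter~5]{janson}).
We do not use that theorem, because the sum-of-squares form of the cost reduces the lemma
to one variable.
There we use the standard pointwise bound on a polynomial by the sum of squares of an
orthonormal basis \citep[Chapter~III]{szego}.
The orthogonality of the terms of the score is also standard;
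compare the bounded-reward analysis of \citet{zhao}.

Like the lower bound of \citet{preiss}, Theorem~\ref{thm:lower} concerns the second moment,
which equals the total variance when $\E[\hat g] = 0$.
Subtracting a baseline destroys the sum-of-squares form,
so our argument does not measure the benefit of baselines.

\begin{thebibliography}{9}

\bibitem[Han and Yang(2026)]{han}
H.~Han and H.~Yang.
Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2602.01460.

\bibitem[Janson(1997)]{janson}
S.~Janson.
\emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Nelson(1973)]{nelson}
E.~Nelson.
The free Markoff field.
\emph{Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem[Preiss et~al.(2019)]{preiss}
J.~A. Preiss, S.~M.~R. Arnold, C.-Y. Wei, and M.~Kloft.
Analyzing the variance of policy gradient estimators for the linear-quadratic regulator.
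arXiv:1910.01249, 2019.

\bibitem[Szeg\H{o}(1939)]{szego}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}. American Mathematical Society, 1939.

\bibitem[Tu and Recht(2019)]{tu}
S.~Tu and B.~Recht.
The gap between model-based and model-free methods on the linear quadratic regulator:
An asymptotic viewpoint.
In \emph{Conference on Learning Theory}, 2019. arXiv:1812.03565.

\bibitem[Williams(1992)]{williams}
R.~J. Williams.
Simple statistical gradient-following algorithms for connectionist reinforcement learning.
\emph{Machine Learning}, 8:229--256, 1992.

\bibitem[Zhao et~al.(2011)]{zhao}
T.~Zhao, H.~Hachiya, G.~Niu, and M.~Sugiyama.
Analysis and improvement of policy gradient estimation.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{appendix:upper}

\subsection{Replacing the cost by its mean}
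\begin{lemma}
\label{lem:mean}
Let $x \sim \Norm(0, I_d)$.
Let $p$ be a polynomial in $x$ of degree at most two,
and let $q = \sum_k \ell_k^2$ be a finite sum of squares of affine functions of $x$. Then
\[
\E[p^2 q^2] \leq 78 \, \E[p^2] \, \E[q]^2 .
\]
\end{lemma}
\begin{proof}
First let $q = \ell^2$.
After a rotation of coordinates, $\ell = \alpha + \beta x_1$.
Write
\[
p = p_0 + p_1 x_1 + p_2 \, \frac{x_1^2 - 1}{\sqrt 2},
\]
where $p_0, p_1, p_2$ do not involve $x_1$.
Since $1$, $x_1$ and $(x_1^2 - 1)/\sqrt 2$ are orthonormal in $L^2$, we have
$\E[p^2] = \E[p_0^2 + p_1^2 + p_2^2]$ and $\E[\ell^2] = \alpha^2 + \beta^2$.
The Cauchy--Schwarz inequality in $\R^3$ and in $\R^2$ gives
\[
p^2 \leq (p_0^2 + p_1^2 + p_2^2) \, \frac{3 + x_1^4}{2},
\qquad
\ell^2 \leq (\alpha^2 + \beta^2)(1 + x_1^2).
\]
As $x_1$ is independent of $(p_0, p_1, p_2)$,
\[
\E[p^2 \ell^4]
\leq \E[p^2] \, \E[\ell^2]^2 \cdot \tfrac12 \E\left[(3 + x_1^4)(1 + x_1^2)^2\right]
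= 78 \, \E[p^2] \, \E[\ell^2]^2,
\]
where we used that $x_1^2, x_1^4, x_1^6, x_1^8$ have means $1, 3, 15, 105$.
For a sum of squares, the triangle inequality now gives
\[
\|pq\|_{L^2}
\leq \sum_k \|p \ell_k^2\|_{L^2}
\leq \sqrt{78} \, \|p\|_{L^2} \sum_k \E[\ell_k^2]
= \sqrt{78} \, \|p\|_{L^2} \, \E[q]. \qedhere
\]
\end{proof}

Write all the noise vectors as linear functions of one standard Gaussian vector $x$.
By \eqref{eq:lqr}, each $s_t$ and $a_t$ is affine in $x$.
So each entry $S_{ij}$ has degree at most two, and
$C = \sum_t (\|Q^{1/2} s_t\|^2 + \|R^{1/2} a_t\|^2)$
is a sum of squares of affine functions.
Applying the lemma with $p = S_{ij}$ and $q = C$, and summing over $i, j$, we obtain
\begin{equation}
\label{eq:split}
\E[\tr(\gtg)] \leq 78 \, \E[\tr(S^\top S)] \, \E[C]^2 .
\end{equation}

\subsection{Computing second moments}
The vector $\epsilon^a_t$ has mean zero and is independent of $s_1, \dots, s_t$ and all
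earlier noise.
Hence the terms with $t \neq u$ vanish in
\begin{equation}
\label{eq:score}
\E[\tr(S^\top S)]
= \sum_{t, u = 1}^H
  \E\left[\bigl((\epsilon^a_t)^\top \Sigma_a^{-2} \epsilon^a_u\bigr) (s_t^\top s_u)\right]
= \tr(\Sigma_a^{-1}) \, V .
\end{equation}
With \eqref{eq:split}, this proves \eqref{eq:factor}.
For the same reason,
\begin{equation}
\label{eq:cost}
\E[C] = H \tr(R \Sigma_a) + \sumH \E\left[s_t^\top (Q + K^\top R K) s_t\right].
\end{equation}
Finally, $s_{t+1} = F s_t + w_t$, where the vectors $w_t = \epsilon^s_t + B \epsilon^a_t$
are i.i.d.\ with mean zero. Therefore
\begin{equation}
\label{eq:state}
\E\|s_t\|^2 = \|F^{t-1} s_1\|^2 + \sum_{j=0}^{t-2} \E\|F^j w_1\|^2 .
\end{equation}

\subsection{Combining bounds}
Suppose $\rho(F) < 1$.
Since $\E\|w_1\|^2 = \tr(\Sigma_s + B \Sigma_a B^\top) \leq n \sigma^2$,
summing \eqref{eq:state} over $t$ and using \eqref{eq:mu} gives
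\[
V \leq \left(\|s_1\|^2 + n \sigma^2 H\right) \sum_{j=0}^{H-1} \|F^j\|^2
\leq n \mu^2 \left(\|s_1\|^2 + \sigma^2 H\right) h'.
\]
From this and \eqref{eq:cost},
\begin{align*}
\tr(\Sigma_a^{-1}) \, V &\leq m \|\Sigma_a^{-1/2}\|^2 \, V \leq \bar n^2 c_1^2, \\
\E[C] &\leq m \|R\| \|\Sigma_a\| H + \left(\|Q\| + \|R\| \|K\|^2\right) V \leq \bar n c_2 .
\end{align*}
Substituting into \eqref{eq:factor} proves the first inequality in \eqref{eq:main}.
The second holds because $\mu \geq 1$, $H \geq 1$ and $1 \leq h' \leq H'$ imply
$c_1 \leq C_1$ and $c_2 \leq C_2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{appendix:lower}

\subsection{Reversing Lemma~\ref{lem:mean}}
Let $\kappa$ be the minimum of $\E[p^2 \ell^2]$ over polynomials in \emph{one} standard
Gaussian variable with $\deg p \leq 2$, $\deg \ell \leq 1$ and $\E[p^2] = \E[\ell^2] = 1$.
The minimum is attained by compactness.
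It is positive because a product of nonzero polynomials is nonzero.
By homogeneity,
\[
\E[p^2 \ell^2] \geq \kappa \, \E[p^2] \, \E[\ell^2]
\]
for all $p, \ell$ of these degrees in one variable.
The same inequality holds in $d$ variables:
rotate so that $\ell$ depends only on $x_1$,
apply it conditionally on $x_2, \dots, x_d$, and take expectations.
Summing over the squares in $C$ and the entries of $S$, and then using Cauchy--Schwarz,
we get
\[
\kappa \, \E[\tr(S^\top S)] \, \E[C]
\leq \E[\tr(S^\top S) \, C]
\leq \E[\tr(S^\top S)]^{1/2} \, \E[\tr(\gtg)]^{1/2}.
\]
With \eqref{eq:score}, this proves the first claim when $V > 0$.
The claim is trivial when $V = 0$.

\subsection{Lower bounding $V$ in the scalar case}
Let $m = n = 1$, $|F| < 1$, $H \geq 2$ and $\mu = 1$, and put
$G_t = \sum_{j=0}^{t-1} F^{2j}$.
The summands are nonincreasing, so $G_t \geq (t/H) G_H$ for $0 \leq t \leq H$.
If $F^{2H} \geq 1/2$, then $G_H \geq H/2$.
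Otherwise $G_H = (1 - F^{2H})/(1 - F^2) \geq 1/(2(1 - F^2))$.
In both cases $G_H \geq h'/2$.
Since $\E[w_1^2] = \Sigma_s + B^2 \Sigma_a \geq \sigma^2/2$,
equation \eqref{eq:state} gives
\[
V = s_1^2 G_H + \E[w_1^2] \sum_{t=0}^{H-1} G_t
\geq \left(s_1^2 + \frac{\sigma^2 (H - 1)}{4}\right) G_H
\geq \frac{(s_1^2 + \sigma^2 H) \, h'}{16}.
\]
Hence $\Sigma_a^{-1} V \geq c_1^2/32$, and \eqref{eq:cost} gives $\E[C] \geq c_2/16$.
The first claim now yields $\E[\hat g^2] \geq 2^{-13} \kappa^2 c_1^2 c_2^2$. \qed

\end{document}
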